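# The Cost of Explaining Away Monoculture

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement among machine learning models counts as monoculture only when a null model of independence fails to explain it. Jo, Garg and Raghavan showed that a rich enough null explains every law of $m$ binary outputs. We determine how rich is enough.

For item response nulls the threshold is $m/2$ latent dimensions, half of what exact representation requires. We find the dimension needed for each fixed total variation error to within $O(\log m)$, with a lower bound that covers all log-concave nulls. For $q$ answer choices the threshold is $(1-1/q)m$. In the binary case, the residual covariances of calibrated fits have a transition at the same point. Removing them exactly takes $(1+o(1))\binom{m}{\lfloor m/2\rfloor}$ latent classes in the worst case, which improves the previous bound $2^{m-1}$ by a factor of order $\sqrt m$.

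## 1 Introduction

Separately trained models often fail on the same questions. Whether this indicates monoculture depends on how much agreement the analyst attributes to the questions themselves.

Jo, Garg and Raghavan [10] formalize this dependence. Their Theorem 1 writes any law on $\{0,1\}^m$ as a mixture of product laws, using a latent vector in $[0,1]^m$ that takes at most $2^m$ values. Their Theorem 3 shows that residual covariances vanish along a ladder of nulls, assuming that the ladder approximates the data. Neither says at which rung this happens, which leaves two questions:

1. How many latent **dimensions** does a null need before it can explain any data?
2. How many latent **classes** does it need before all residual covariance can disappear?

**What is known.** For exact representation, $2^{m-1}$ classes are necessary and sufficient [13]. A small total variation error saves at most a constant factor [1]. A sigmoid output layer that approximates every law arbitrarily well needs at least $m-1$ inputs [12, 14]. All three lower bounds use the parity law.

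The value $m/2$ is familiar for deterministic linear thresholds, from perceptron capacity [5] and sign rank [2]. Those results count sign patterns. That does not give a lower bound for a probabilistic null, which also puts mass on patterns it cannot produce deterministically.

**Our contributions.** Section 2 gives the definitions and two examples. Section 3 replaces the representation theorem of [10] by matching upper and lower bounds along their item response ladder (Theorems 1 and 2). It then gives an unconditional absorption theorem with a sharp threshold and a sharp exponent (Theorem 4). The main tool is a Sauer-type inequality for convex losses (Lemma 6). Section 4 answers the second question, including the leading constant (Theorem 5). Section 5 discusses consequences. Proofs are in Appendix B.

## 2 Two Examples

### 2.1 Preliminaries

A random item produces responses $Y=(Y_1,\dots,Y_m)\sim P$ in $\mathcal Y^m$, where $\mathcal Y=\{0,\dots,q-1\}$. We fix $q\ge2$, and implied constants may depend on it. Logarithms and KL divergences are in base 2, $h$ is the binary entropy, and $\Phi$ is the normal cdf. Let $B_n\sim\mathrm{Bin}(n,1-1/q)$, so that

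$$q^n\Pr(B_n\le k)=\sum_{i\le k}\binom ni(q-1)^i. \tag{1}$$

**Definition 1 (IRT ladder).** For $q=2$, the $K$-dimensional item response theory (IRT) null of [10] makes responses independent given the item parameters $(a,d)\in\mathbb R^K\times\mathbb R$, with

$$\Pr(Y_j=1\mid a,d)=\sigma(a^\top\theta_j+d).$$

Here $\sigma$ is the logistic function or $\Phi$. For $q>2$ we use $\Pr(Y_j=c\mid a)\propto\exp(a^\top\theta_{jc})$. The set $\mathcal N_K$ consists of the laws obtained from any abilities $\theta$ and any distribution of item parameters. The *worst-case excess* is

$$E_{\rm TV}(K)=\sup_P\inf_{Q\in\mathcal N_K}\mathrm{TV}(P,Q),\qquad E_{\rm KL}(K)=\sup_P\inf_{Q\in\mathcal N_K}\mathrm{KL}(P\|Q).$$

Our lower bounds hold for a larger, nonparametric family.

**Definition 2 (Log-concave null).** An $r$-dimensional log-concave null consists of log-concave functions $f_{jc}:\mathbb R^r\to(0,1)$ with $\sum_cf_{jc}=1$ for every $j$. Put $\mu_z(y)=\prod_jf_{jy_j}(z)$. The set $\mathcal L_r$ consists of all mixtures $\int\mu_z\,dH(z)$, over all such nulls and all laws $H$.

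Logistic, probit and softmax responses qualify, with or without model intercepts. In particular, $\mathcal N_K\subseteq\mathcal L_{K+1}$.

To form residuals, we must pair responses with fitted probabilities.

**Definition 3 (Calibrated fit).** Let $q=2$. A *calibrated fit* of $P$ is a joint law of $Y\sim P$ and $p\in[0,1]^m$ with $\mathbb E[Y\mid p]=p$. Its *residual covariance* is

$$C=\mathbb E\,(Y-p)(Y-p)^\top.$$

Its *classes* are the values of $p$. It *belongs to* a null, with the abilities or functions $f_{jc}$ fixed, if $p$ lies in the closure of that null's set of success probability vectors.

The representation in [10, Theorem 1] is a calibrated fit. Some such condition is needed, since the uncalibrated choice $p=(1,0)$ gives two identical models zero residual covariance.

### 2.2 Example 1: Parity is hard to represent but easy to absorb

Let $P$ be uniform on the binary strings of even weight, with $m\ge3$. Exact representation takes $2^{m-1}$ classes. Yet the responses are pairwise independent, so one class already makes $C$ diagonal. The known lower bound on classes therefore says nothing about residual covariance.

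### 2.3 Example 2: A fixed number of correct answers is hard to absorb

Let $P$ be uniform on the strings of weight $\lfloor m/2\rfloor$. In a calibrated fit, $\sum_jp_j=\lfloor m/2\rfloor$ as well, so $\mathbf 1^\top C\mathbf 1=0$. If $C$ is diagonal, this forces $\operatorname{tr}C=0$ and hence $p=Y$. Such a fit has $\binom m{\lfloor m/2\rfloor}$ classes. Section 4 shows that this example is asymptotically the worst.

## 3 Dimension of the Null Model

### 3.1 Representing an Arbitrary Law

We begin with a guarantee for every rung of the ladder.

**Theorem 1.** *For all $m,K\ge1$,*

$$E_{\rm TV}(K)\le\Pr(B_m\ge K),\qquad E_{\rm KL}(K)\le\frac{q\log q}{q-1}\,\mathbb E(B_{m+1}-K)_+ .$$

For $q=2$ and $K=m+1$, the construction returns the mixture of [10, Theorem 1]. The error is already exponentially small at $K=0.51m$. The binary total variation bound is an averaged form of the argument of Alon, Frankl and Rödl [2]. The harder step is to show that intermediate probabilities and more flexible links gain almost nothing.

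**Theorem 2.**

*(a) Let $P$ be the empirical law of $m^7$ independent uniform points of $\mathcal Y^m$. With probability $1-o(1)$, the following hold simultaneously for all $r\ge1$, all $Q\in\mathcal L_r$ and all integers $1\le s\le m/4$:*

$$\mathrm{TV}(P,Q)\ge\Pr(B_m\ge r+s)-2^{-s}-O(m^{-2}),$$

$$\mathrm{KL}(P\|Q)\ge(1-o(1))\,\mathbb E(B_m-r)_+-O(m^{-1}).$$

*(b) Let $P$ be uniform on $\{y:\sum_jy_j\equiv0 \pmod q\}$. Then every $Q\in\mathcal L_r$ satisfies*

$$\mathrm{TV}(P,Q)\ge\tfrac12\Pr(B_{m-1}>r).$$

Part (b) shows that zero error requires $K\ge m-2$. Part (a) shows that, for fixed error, a typical dataset of polynomial size is essentially a worst case. Together with Theorem 1, they locate the transition.

**Corollary 3.**

*(i) Fix $\varepsilon\in(0,1)$. Let $K_\varepsilon$ be the least $K$ with $E_{\rm TV}(K)\le\varepsilon$, and put*

$$k_\varepsilon=\frac{q-1}{q}\,m+\frac{\sqrt{(q-1)m}}{q}\,\Phi^{-1}(1-\varepsilon).$$

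*Then $k_\varepsilon-\frac12\log m-O(1)\le K_\varepsilon\le k_\varepsilon+O(1)$.*

*(ii) Fix $\kappa<1$. For large $m$, $E_{\rm TV}(K)=\Theta(\Pr(B_m\ge K))$ uniformly over $K\le\kappa m$.*

*(iii) If $q=2$ and $K\le m/2+O(\sqrt m)$, then $E_{\rm KL}(K)/\mathbb E(B_m-K)_+$ lies between $1-o(1)$ and $2+o(1)$.*

Thus the worst-case error falls from nearly one to nearly zero along a Gaussian curve, in a window of width of order $\sqrt m$.

### 3.2 Absorbing Residual Covariance

For the rest of the main text, $q=2$. Theorem 1 supplies, with a rate, the approximation hypothesis of [10, Theorem 3] for the IRT ladder. Pairwise covariance is a much weaker target than the whole law, so one might expect it to vanish far earlier. For the worst pair of models it does not. Define

$$R(K)=\sup_P\ \inf\ \max_{j\ne k}|C_{jk}|,$$

where the infimum is over calibrated fits of $P$ that belong to a $K$-dimensional IRT null.

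**Theorem 4.**

*(a) For $K\ge3$, $R(K)\le\frac14\Pr(B_m\ge K-2)$.*

*(b) If $K/m\to\kappa\in(\frac12,1)$, then $R(K)=2^{-(1-h(\kappa)+o(1))m}$.*

*(c) For each $\kappa\in(0,\frac12)$ there is $c>0$ such that $R(K)\ge c$ for all large $m$ and all $K\le\kappa m$.*

*The lower bounds remain true if all $(K+1)$-dimensional log-concave nulls are allowed.*

**Connection to the experiments of [10].** Their HELM data have $m=72$ models, and they fit nulls with up to $K=64$ dimensions. By Theorem 1 and Hoeffding's inequality, $E_{\rm TV}(49)<0.01$ and $E_{\rm TV}(64)<10^{-9}$. The top of that ladder can therefore fit any data on 72 models. Their Hugging Face data have $m=451$, for which the same ladder ends well below the threshold.

## 4 Size of the Null Model

We now drop the IRT form and count classes, as [10, Theorem 1] does. Let $\mathrm{cl}(m)$ be the least number such that every law on $\{0,1\}^m$ has a calibrated fit with diagonal $C$ and at most that many classes. The construction in [10] gives $\mathrm{cl}(m)\le2^m$. The one in [13] gives $2^{m-1}$, which is the limit of any argument through full conditional independence.

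**Theorem 5.**

$$\binom m{\lfloor m/2\rfloor}\le\mathrm{cl}(m)\le\Bigl(1+O\Bigl(\frac{\log m}{m}\Bigr)\Bigr)\binom m{\lfloor m/2\rfloor}.$$

*In particular, $\mathrm{cl}(m)\sim\sqrt{2/\pi}\;2^m/\sqrt m$.*

The conclusion is exact for every law. All off-diagonal residual covariances are zero, and so are the residual correlations wherever they are defined. Since $\mathbb EY_jY_k=\mathbb Ep_jp_k+C_{jk}$, the fitted mixture also reproduces every pairwise marginal of $P$. The saving comes from letting covariances inside different classes cancel.

## 5 What does this mean for evaluators?

1. **Compare the dimension with the number of models.** Once $K-m/2$ is a large multiple of $\sqrt m$, a good IRT fit exists whatever the data are. Finding one is no evidence against monoculture.
2. **Do not expect the link to move this threshold.** It is the same for logistic, probit and the best log-concave nulls.

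### 5.1 Conclusion

The subjectivity identified in [10] has sharp limits. Explaining arbitrary binary responses approximately takes about $m/2$ dimensions. Removing their residual covariance exactly takes about $\binom m{\lfloor m/2\rfloor}$ classes.

**Limitations & Future Work.** We have not closed the logarithmic gap in Corollary 3(i) or the factor 2 in Corollary 3(iii). We do not know whether $\mathrm{cl}(m)$ equals its lower bound. Theorem 4 concerns the largest covariance, so it does not describe averages over pairs or normalized correlations. Our constructions use unbounded parameters, and a regularized fitting algorithm need not find them.

## A Other Related Work

**Counting patterns.** The sum in (1) is the largest number of patterns produced by $n$ affine $q$-way argmax units on $\mathbb R^k$ [15]. Hanneke et al. [8] prove a sharp multiclass Sauer lemma by the polynomial method. Lemma 6 also ends with a dimension count, and it borrows the idea of compressing a multiclass labeling through a convex program [6]. Its new feature is that it counts patterns fitted with positive loss, at the price of one dimension per bit. Bounds on the Shtarkov sum $\sum_y\sup_z\mu_z(y)$, as in [4], control the same count only after multiplication by $2^s$, which loses too much near the threshold. Our use of Warren's theorem against random data follows [2]. Theorem 2(b) is a quantitative version of the argument through modes in [14].

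**Removing covariance.** The pinning lemma of Montanari and of Raghavendra and Tan makes the *average* conditional covariance small with a number of classes independent of $m$; see [9]. Theorems 4 and 5 concern every pair. Lemma 9 adapts Kleitman's decomposition for the Littlewood–Offord problem [11]. Spink [16] used a related decomposition to count local maxima of quadratics. The last step in the proof of Theorem 5 is the Shapley–Folkman argument [17].

## B Additional Results and Proofs

### B.1 Additional Results

We use three published facts.

- **(F1)** [15, Proposition 3.4 and its proof] In $\mathbb R^k$, $n$ families of $q-1$ parallel hyperplanes, with generic normals and offsets, form $\sum_{i\le k}\binom ni(q-1)^i$ regions.
- **(F2)** [3] For a real matrix $M$, the signs of its minors determine the set of sign vectors of $Mx$ as $x$ varies.
- **(F3)** [18, 7] If $N\ge V$, then $N$ real polynomials of degree at most $D$ in $V$ variables have at most $(8eDN/V)^V$ sign patterns in $\{-,0,+\}^N$.

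**Lemma 6 (Counting patterns of small loss).** *Let $\ell_{jc}:\mathbb R^r\to[0,\infty)$ be convex, for $j\le m$ and $c\in\mathcal Y$. Suppose that $\max(\ell_{jc},\ell_{jc'})\ge1$ everywhere whenever $c\ne c'$. Put $\lambda(y)=\inf_z\sum_j\ell_{jy_j}(z)$. Then, for every integer $s\ge1$,*

$$\#\{y:\lambda(y)<s\}\le q^m\Pr(B_m<r+s).$$

*Proof.* Let $T=\{y:\lambda(y)<s\}$. Since $T$ is finite, there are $\eta>0$, $\gamma\in(0,1)$ and points $w_y$ with

$$\eta\|w_y\|^2+\sum_j\ell_{jy_j}(w_y)<\gamma s\qquad(y\in T). \tag{2}$$

For $y\in T$, let $z_y$ be the minimizer and $\phi(y)\ge0$ the minimum of the strongly convex function

$$F_y(z)=\eta\|z\|^2+\sum_j(\ell_{jy_j}(z)-\gamma)_+ .$$

**Step 1: Select few coordinates.** By optimality there are subgradients $g_j\in\partial\ell_{jy_j}(z_y)$ and weights $\alpha_j\in[0,1]$ with

$$2\eta z_y+\sum_j\alpha_jg_j=0,$$

where $\alpha_j=1$ if $\ell_{jy_j}(z_y)>\gamma$ and $\alpha_j=0$ if $\ell_{jy_j}(z_y)<\gamma$. With the $g_j$ fixed, the admissible $\alpha$ form a box cut by $r$ equations. Choose a vertex of this polytope. It has at most $r$ coordinates strictly between 0 and 1.

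The function

$$G_y(z)=\eta\|z\|^2+\sum_j\alpha_j(\ell_{jy_j}(z)-\gamma)$$

has the unique minimizer $z_y$, and $G_y(z_y)=\phi(y)$. By (2),

$$0\le G_y(w_y)<\gamma s-\gamma\sum_j\alpha_j.$$

So fewer than $s$ weights equal 1, and $J_y=\{j:\alpha_j>0\}$ has fewer than $r+s$ elements.

**Step 2: Order the patterns.** Suppose $y'\in T\setminus\{y\}$ agrees with $y$ on $J_y$. Choose $k\notin J_y$ with $y'_k\ne y_k$. Then

$$F_{y'}(z)\ge G_y(z)+(\ell_{ky'_k}(z)-\gamma)_+ .$$

The right side exceeds $\phi(y)$ when $z\ne z_y$. It also does at $z_y$: since $\alpha_k=0$, we have $\ell_{ky_k}(z_y)\le\gamma<1$, and so $\ell_{ky'_k}(z_y)\ge1$. Hence $\phi(y')>\phi(y)$.

**Step 3: Count dimensions.** Let $\chi_y$ be the indicator of agreeing with $y$ on $J_y$. When $T$ is ordered by $\phi$, Step 2 makes the matrix $(\chi_y(y'))_{y,y'\in T}$ triangular with unit diagonal. The $\chi_y$ are therefore linearly independent. They lie in the span of the functions $x\mapsto\prod_{j\in J}\mathbf 1[x_j=c_j]$ with $|J|<r+s$ and all $c_j\ne0$. By (1), there are $q^m\Pr(B_m<r+s)$ such functions. ∎

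Given a log-concave null and a set $J$ of models, call $x\in\mathcal Y^J$ *modal* if some $z$ satisfies $f_{jx_j}(z)>1/2$ for all $j\in J$.

**Lemma 7 (Modal patterns).** *An $r$-dimensional log-concave null has at most $q^{|J|}\Pr(B_{|J|}\le r)$ modal patterns on $J$.*

*Proof.* For $M>0$, the losses $(1-M\log(2f_{jc}))_+$, $j\in J$, satisfy the hypotheses of Lemma 6. For large $M$, every modal pattern has $\lambda=0$. Take $s=1$. ∎

The next lemma permits a union bound over all log-concave nulls.

**Lemma 8 (Finite reduction).** *There is a family $\Lambda$ of $2^{O(m^3)}$ subsets of $\mathcal Y^m$ with the following property. Every log-concave null of dimension $r\le m$ admits a function $\lambda:\mathcal Y^m\to[0,\infty)$ such that:*

1. *$\mu_z(y)\le2^{-\lambda(y)}$ for all $y$ and $z$.*
2. *For $s=1,\dots,m$, the set $\{\lambda\ge s\}$ belongs to $\Lambda$ and has at least $q^m\Pr(B_m\ge r+s)$ elements.*

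*Proof.* For $c<c'$ we have $f_{jc}f_{jc'}\le1/4$. So the convex function $-\log(2f_{jc})$ dominates the concave function $\log(2f_{jc'})$. Both are finite, so separation gives an affine function $u_{jcc'}$ between them. Set $u_{jc'c}=-u_{jcc'}$ and

$$\ell_{jc}=\Bigl(1+\max_{c'\ne c}u_{jcc'}\Bigr)_+ .$$

These functions are convex and satisfy $\ell_{jc}\le-\log f_{jc}$ and $\max(\ell_{jc},\ell_{jc'})\ge1$. Define $\lambda$ from them as in Lemma 6. This gives the first claim and the size bound in the second.

It remains to count the possible sets $\{\lambda\ge s\}$. Homogenize each $u_{jcc'}(z)$ to a linear form $u_{jcc'}(z,t)$. Then $\lambda(y)<s$ exactly when some $(z,\xi,t)\in\mathbb R^{r+m+1}$ satisfies

$$t>0,\qquad st-\sum_j\xi_j>0,\qquad \xi_j\ge0,\qquad \xi_j-t-u_{jy_jc'}(z,t)\ge0$$

for all $j$ and all $c'\ne y_j$.

Over all $y$ and $s$, only $O(m)$ linear forms occur. By (F2), the signs of the minors of their coefficient matrix determine all the sets $\{\lambda\ge s\}$. There are $2^{O(m)}$ minors. Each is a polynomial of degree $O(m)$ in the $O(m^2)$ coefficients of the $u_{jcc'}$. By (F3) they have $2^{O(m^3)}$ sign patterns. Taking the union over $r,s\le m$ gives $\Lambda$. ∎

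**Lemma 9 (Partitioning the cube).** *Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal. Then $\{0,1\}^n$ has a partition into $\binom n{\lfloor n/2\rfloor}$ blocks such that $(x-y)^\top A(x-y)\le0$ whenever $x$ and $y$ share a block.*

*Proof.* For $n=0$, use one block of size 1. For the inductive step, write $A=\begin{pmatrix}A'&v\\v^\top&0\end{pmatrix}$ and take the partition for $A'$. In each block $D$, choose $x^*$ minimizing $v^\top x$. Replace $D$ by

$$(D\times\{0\})\cup\{(x^*,1)\}\qquad\text{and}\qquad(D\setminus\{x^*\})\times\{1\},$$

discarding the second set if it is empty. Pairs with the same last coordinate satisfy the inequality by induction. For the pair $(x^*,1),(y,0)$, the form equals

$$(x^*-y)^\top A'(x^*-y)+2v^\top(x^*-y)\le0.$$

A block of size $k$ yields blocks of sizes $k+1$ and $k-1$. The final blocks therefore correspond to the $\pm1$ walks of length $n$ that start at 1 and stay positive. By the reflection principle there are $\binom n{\lfloor n/2\rfloor}$ of these. ∎

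### B.2 Proofs

#### Proof of Theorem 1

**Step 1: Choose the abilities.** For each $j$, take a generic $v_j\in\mathbb R^{K-1}$ and generic thresholds $t_{j1}<\dots<t_{j,q-1}$. For $x$ off the hyperplanes $v_j^\top x=t_{jb}$, let $c_j(x)$ be the number of thresholds below $v_j^\top x$.

Draw independent uniform permutations $\pi_j$ of $\mathcal Y$, and define $\theta$ by

$$(x,1)^\top\theta_{j,\pi_j(c)}=\sum_{b=1}^c(v_j^\top x-t_{jb}).$$

The right side is uniquely maximized at $c=c_j(x)$. For $q=2$, take $\theta_j=\theta_{j1}-\theta_{j0}$ and $d=0$. In either case, on the item $a=M(x,1)$, model $j$ answers $\pi_j(c_j(x))$ with probability tending to 1 as $M\to\infty$.

Let $n(y)\in\{0,\dots,m\}$ be the length of the longest prefix of $y$ produced in this way by some $x$. The vector $(\pi_j^{-1}(y_j))_j$ is uniform. The values of $(c_1(x),\dots,c_n(x))$ correspond to the regions of the first $n$ families. So (F1) and (1) give

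$$\Pr_\pi\bigl(n(y)<n\bigr)=\Pr(B_n\ge K)\qquad(1\le n\le m). \tag{3}$$

**Step 2: Build the mixture.** Let $\nu_y$ be the law that equals $y$ on the first $n(y)$ coordinates and is uniform on the rest. Multiply the abilities of model $j$ by $M^{-2j}$. With probability $P(y)$, use the item $M^{2n(y)+1}(x,1)$, where $x$ produces the prefix of $y$.

As $M\to\infty$, the scale of the scores tends to infinity for $j\le n(y)$ and to zero for $j>n(y)$. Thus $Q=\sum_yP(y)\nu_y$ is a limit of laws in $\mathcal N_K$. It is positive on the support of $P$, so both discrepancies pass to the limit.

**Step 3: Average.** We have $\nu_y=\delta_y$ when $n(y)=m$, and $Q(y)\ge P(y)q^{n(y)-m}$ for all $y$. Therefore

$$\mathrm{TV}(P,Q)\le P(n(Y)<m),\qquad \mathrm{KL}(P\|Q)\le(\log q)\,\mathbb E_P[m-n(Y)].$$

By (3), the right sides average over $\pi$ to $\Pr(B_m\ge K)$ and $(\log q)\sum_{n=1}^m\Pr(B_n\ge K)$. The sum is evaluated by telescoping

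$$\mathbb E(B_{n+1}-K)_+-\mathbb E(B_n-K)_+=\tfrac{q-1}q\Pr(B_n\ge K).$$

For each discrepancy, some $\pi$ does at least as well as the average. ∎

#### Proof of Theorem 2(a)

The bounds are trivial for $r>m$, so let $r\le m$. Let $S$ be the sample, and put $\Delta=(1-1/q)m-3\sqrt{m\ln m}$. By Hoeffding's inequality, two events hold with probability $1-o(1)$:

- All sample points are at Hamming distance at least $\Delta$ from each other. The failure probability is at most $m^{14}m^{-18}$.
- Every $A\in\Lambda$ has $P(A)\ge|A|q^{-m}-c_0m^{-2}$. The failure probability is at most $|\Lambda|e^{-2c_0^2m^3}$, which is $o(1)$ for a large constant $c_0$.

Assume both. Let $Q\in\mathcal L_r$ and take $\lambda$ from Lemma 8. For $1\le s\le m$,

$$P(\lambda\ge s)\ge\Pr(B_m\ge r+s)-c_0m^{-2}. \tag{4}$$

Distinct $y,y'\in S$ satisfy $\mu_z(y)\mu_z(y')\le4^{-\Delta}$. Hence, for each $z$, at most one point of $S$ has mass above $2^{-\Delta}$.

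Put $L=\lfloor\Delta-9\log m\rfloor$, which lies in $[m/4,m]$ for large $m$, and let $w(y)=2^{\min(\lfloor\lambda(y)\rfloor,L)}$. We have $\mu_z(y)w(y)\le1$ for all $y$. So $\sum_{y\in S}\mu_z(y)w(y)\le1+m^72^{L-\Delta}$, and integrating over $z$ gives

$$\sum_{y\in S}Q(y)w(y)\le1+m^{-2}. \tag{5}$$

For $s\le L$, (5) shows that $S\cap\{\lambda\ge s\}$ has $Q$-mass at most $2^{-s}(1+m^{-2})$. Comparing this with (4) proves the total variation bound.

Jensen's inequality and (5) give

$$\mathrm{KL}(P\|Q)=\mathbb E_P\log w-\mathbb E_P\log\frac{Qw}{P}\ge\sum_{s=1}^LP(\lambda\ge s)-\log(1+m^{-2}).$$

By (4), this is at least

$$\mathbb E(B_m-r)_+-\mathbb E(B_m-r-L)_+-O(1/m).$$

If $r\ge m/4$, the second term is exponentially small. If $r<m/4$, it is $O(\sqrt{m\log m})$, while the first term is at least $m/4$. The KL bound follows in both cases. ∎

#### Proof of Theorem 2(b)

Let $S$ be the support of $P$. Let $A$ be the set of $y\in S$ whose first $m-1$ coordinates are not modal. Those coordinates are uniform under $P$, so Lemma 7 gives $P(A)\ge\Pr(B_{m-1}>r)$. We claim that

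$$\mu_z(A)\le\mu_z(S^c)\quad\text{for all }z. \tag{6}$$

Suppose some $j$ has $f_{jc}(z)\le1/2$ for all $c$. Conditioning on the other coordinates gives $\mu_z(S)\le1/2$, which proves (6).

Otherwise there is $y^*$ with $b_j=f_{jy^*_j}(z)>1/2$ for all $j$, and $y^*\notin A$. For $X\sim\mu_z$, let $\beta_k$ be the probability that $(X_1,\dots,X_k,y^*_{k+1},\dots,y^*_m)\in S$. No two points of $S$ differ in exactly one coordinate, so

$$\beta_k\le b_k\beta_{k-1}+(1-b_k)(1-\beta_{k-1}).$$

Equivalently, $2\beta_k-1\le(2b_k-1)(2\beta_{k-1}-1)$. Iterating and using $0<2b_k-1\le b_k$ gives

$$\mu_z(S)-\mu_z(S^c)=2\beta_m-1\le\mathbf 1[y^*\in S]\,\mu_z(y^*).$$

Thus $\mu_z(S\setminus\{y^*\})\le\mu_z(S^c)$, and (6) holds again.

Integrating (6) gives $Q(A)\le Q(S^c)\le\mathrm{TV}(P,Q)$. Hence $P(A)\le2\,\mathrm{TV}(P,Q)$. ∎

#### Proof of Corollary 3

We use Theorem 2 with $r=K+1$.

(i) By the Berry–Esseen theorem, there is a constant $c_1=c_1(q,\varepsilon)$ such that, for large $m$,

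$$\Pr(B_m\ge k_\varepsilon+c_1)\le\varepsilon,\qquad\Pr(B_m\ge k_\varepsilon-c_1)\ge\varepsilon+2m^{-1/2}.$$

The first inequality and Theorem 1 give the upper bound. Take $s=\lceil\frac12\log m\rceil$ in Theorem 2(a). The second inequality then gives $E_{\rm TV}(K)>\varepsilon$ whenever $K+1+s\le k_\varepsilon-c_1$.

(ii) For $0\le k\le\kappa m+1$, the ratio $\Pr(B_{m-1}=k)/\Pr(B_{m-1}=k+1)$ is bounded. Hence so is $\Pr(B_{m-1}\ge k)/\Pr(B_{m-1}\ge k+1)$. Applying this three times,

$$\Pr(B_m\ge K)\le\Pr(B_{m-1}\ge K-1)=O\bigl(\Pr(B_{m-1}\ge K+2)\bigr).$$

Now combine Theorems 1 and 2(b).

(iii) In this range, $\mathbb E(B_m-K)_+=\Omega(\sqrt m)$. Changing $m$ or $K$ by one changes this expectation by at most one. Combine Theorems 1 and 2(a). ∎

#### Proof of Theorem 4

**Part (a).** Use Step 1 of the proof of Theorem 1 in dimension $K-2$, and let $T=\{y:n(y)=m\}$. By (3), some $\pi$ gives $P(T^c)\le\Pr(B_m\ge K-2)$.

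Set $p=Y$ when $Y\in T$. Otherwise set $p=\bar p:=\mathbb E[Y\mid Y\notin T]$; this class is omitted if $P(T^c)=0$. The fit is calibrated, and $C=P(T^c)\operatorname{Cov}(Y\mid Y\notin T)$. Its entries are at most $P(T^c)/4$ in absolute value.

Points of $T$ are limits of success probability vectors. To obtain $\bar p$ as well, append two coordinates to $\theta_j$. They are $(\sigma^{-1}(\bar p_j),0)$ if $0<\bar p_j<1$, and $(0,2\bar p_j-1)$ otherwise. The items $a=(0,\dots,0,1,M)$, $d=0$ then give $\bar p$ as $M\to\infty$.

**A family of hard laws.** For $b\ge1$, put $t=\lceil\log(b+1)\rceil$. A *group* consists of $b$ independent fair bits, called *free*, and $t$ further bits that hold the binary expansion of their sum. Let $P$ consist of independent groups, with any leftover coordinates set to zero.

Take a calibrated fit of $P$ that belongs to a $(K+1)$-dimensional log-concave null, and let $\rho=\max_{j\ne k}|C_{jk}|$. Each group satisfies a relation $v^\top Y=0$, where $v_j=1$ on its free bits and $\|v\|_1=b+2^t-1\le3b$. Calibration gives $v^\top p=0$, so $Cv=0$. Consequently $C_{jj}\le3b\rho$ for every free $j$.

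Call $j$ *missed* if $|Y_j-p_j|\ge1/2$. By Markov's inequality,

$$\Pr(j\text{ is missed})\le12b\rho\qquad\text{for every free }j. \tag{7}$$

The restriction of $Y$ to any set of unmissed coordinates is modal. This is because $p$ is a limit of success probability vectors and the inequalities involved are strict.

**Part (b).** Use one group, with $b=m-\lceil\log(m+1)\rceil$. By Lemma 7, some free bit is missed with probability at least $\Pr(B_b>K+1)$. By (7),

$$\rho\ge\frac{\Pr(B_b>K+1)}{12b^2}.$$

By Stirling's formula, this bound and the bound in (a) both equal $2^{-(1-h(\kappa)+o(1))m}$.

**Part (c).** Fix $\kappa'\in(\kappa,\frac12)$, and then fix $b$ with $\kappa(b+t)/b<\kappa'$. Use $\lfloor m/(b+t)\rfloor$ groups, and let $n$ be the number of free bits. For large $m$ we have $K+1\le\kappa'n$. Fix $\delta\in(0,\frac12)$ with $h(\delta)+\delta+h(\kappa')<1$.

Suppose $\rho\le\delta/(24b)$. By (7) and Markov's inequality, at most $\delta n$ free bits are missed with probability at least $1/2$. So at least $2^{n-1}$ strings of free bits become modal after deleting at most $\delta n$ coordinates.

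To count such strings, choose the deleted coordinates, their values, and the modal pattern on the rest. By Lemma 7 there are at most

$$2^{h(\delta)n}\,2^{\delta n}\,2^{h(\kappa')n}=o(2^n)$$

choices, a contradiction. Hence $c=\delta/(24b)$ works. ∎

#### Proof of Theorem 5

Example 2 gives the lower bound. For the upper bound, fix $P$, let $m$ be large, and put $t=\lceil3\log m\rceil$ and $n=m-t$.

For $u\in\{0,1\}^t$, let $\Pi_u$ be the set of partitions of the subcube $\{u\}\times\{0,1\}^n$ into at most $\binom n{\lfloor n/2\rfloor}$ blocks. For a block $D$, put

$$\Gamma(D)=P(D)\operatorname{Cov}(Y\mid Y\in D)=\frac1{2P(D)}\sum_{x,y\in D}P(x)P(y)(x-y)(x-y)^\top,$$

with $\Gamma(D)=0$ if $P(D)=0$. For a partition $\pi$, let $g(\pi)\in\mathbb R^{\binom m2}$ list the entries of $\sum_{D\in\pi}\Gamma(D)$ above the diagonal.

**Step 1: Cancel covariances in each subcube.** Every linear functional of $g(\pi)$ has the form $\sum_{D\in\pi}\operatorname{tr}(A\Gamma(D))$, with $A$ symmetric and zero on the diagonal. Apply Lemma 9 to the submatrix of $A$ on the last $n$ coordinates. It gives a partition in $\Pi_u$ on which the functional is nonpositive. By separation, $0$ lies in the convex hull of the finite set $g(\Pi_u)$.

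**Step 2: Use few partitions.** By Step 1, the system

$$w\ge0,\qquad\sum_{\pi\in\Pi_u}w_\pi=1\ \text{ for every }u,\qquad\sum_u\sum_{\pi\in\Pi_u}w_\pi\,g(\pi)=0$$

is feasible. It has $2^t+\binom m2$ equations, so a basic feasible solution has at most that many nonzero weights. Fix such a solution.

**Step 3: Build the fit.** Given $Y$ in subcube $u$, draw $\pi\in\Pi_u$ with probability $w_\pi$. Let $D$ be the block of $\pi$ that contains $Y$, and put $p=\mathbb E[Y\mid\pi,D]$. This fit is calibrated.

Given $(\pi,D)$, the law of $Y$ is $P(\cdot\mid D)$. Hence

$$C=\sum_u\sum_{\pi\in\Pi_u}w_\pi\sum_{D\in\pi}\Gamma(D),$$

which is diagonal by Step 2. The number of classes is at most

$$\Bigl(2^t+\binom m2\Bigr)\binom n{\lfloor n/2\rfloor}=\bigl(1+O(1/m)\bigr)\sqrt{\frac mn}\,\binom m{\lfloor m/2\rfloor},$$

by Stirling's formula. Since $m/n=1+O(\log m/m)$, the theorem follows. ∎
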